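# Instance-Optimal Update Time for Budgeted Online Collective Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

When evidence keeps arriving, a large graphical model cannot be solved afresh after every change, and only a few of its variables can be revised per epoch. The best that one could hope for is the inference regret of a clairvoyant scheduler, which knows all future evidence, computes for free, and revises $m$ variables per epoch. We show that an online algorithm can come within a factor $1+\varepsilon$ of this regret, in worst-case time per epoch that is nearly linear in $m$ and the size of the new evidence. The algorithm never needs to be shown the MAP state. The guarantee holds on every evidence stream, for all well-conditioned convex models of bounded degree, up to an additive error $\delta$ that costs only $\mathrm{polylog}(1/\delta)$ time. For fixed $\varepsilon$, the algorithm revises $O(m\log(2n/m))$ of the $n$ variables per epoch, which is optimal. The result extends to nonsmooth hinge-loss models at a cost polynomial in $1/\delta$. Under the Orthogonal Vectors hypothesis, such a cost is unavoidable.

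## 1 INTRODUCTION

A recommender system or a knowledge base must keep millions of dependent predictions current. One new observation can move every coordinate of the *maximum a posteriori* (MAP) state, yet there is time to revise only a few. Pujara, London and Getoor (2015) formalized this problem as *budgeted online collective inference*. They measured quality by *inference regret*, the normalized $L^1$ distance to the result of full inference, and proposed heuristics for choosing the variables to revise, or *activate*. They closed by asking how regret depends on the budget, and by proposing the search for an optimal activation policy.

We take optimality in a strong sense. On a given evidence stream, some schedule of $m$ revisions per epoch has the least regret. No algorithm that maintains an explicit assignment in $m$ operations per epoch can do better, even one designed for that stream. Finding the schedule appears to require the future evidence, as well as the sequence of MAP states that we cannot afford to compute. Can an online algorithm match it in roughly the time that the schedule spends writing down its own revisions?

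We prove that it can (Theorem 1). Up to polylogarithmic factors and the cost of reading the evidence, the time needed to reach a given regret equals the number of revisions needed in hindsight. This holds separately for every well-conditioned, bounded-degree model and every stream. The evidence may change the model's structure, and may react to earlier predictions.

The proof rests on a feedback between estimation and tracking. If a good schedule exists, then the MAP state is close to a sparse modification of a good older estimate. That modification can be found in time proportional to its sparsity, with an error that is a small fraction of the errors already present. The same therefore holds at the next, shorter time scale, and a maximal inequality keeps the errors of different scales from accumulating. This gives a constant-factor guarantee. Online learners at each scale then remove all but an $\varepsilon$ fraction of the excess regret.

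### 1.1 RELATED WORK

Pujara *et al.* (2015) bound the regret of one partial update in terms of the error on the fixed variables. They give no guarantee for an activation rule. Dickens *et al.* (2021) extend online collective inference to templated models whose structure changes. Adaptive MAP inference (Acar *et al.*, 2009) runs in time governed by the number of variables that change, but requires low tree-width. Nath and Domingos (2010) propagate changes only near new evidence, without a budget.

The closest benchmark is *competitive recourse*. Bhattacharya *et al.* (2023) maintain solutions of packing and covering programs with movement close to the offline optimum, and Feldman *et al.* (2026) develop rounding schemes for that framework. Bhattacharya *et al.* name the combination of competitive recourse and small update time as a research direction. We obtain such a combination for a different class of programs, with the update time itself competitive against the offline recourse.

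Tracking a target that is *observed* has been studied in cache synchronization (Olston and Widom, 2002) and in competitive analysis (Bienkowski and Schmid, 2010; Yi and Zhang, 2012; Usami, 2026). Logarithmic overheads are familiar there, and our Proposition 1 adapts the construction of Bienkowski and Schmid. Online learning with few switches (Cortes *et al.*, 2026; Mhaisen and Iosifidis, 2026) gives additive regret bounds. Our target is implicit, and there is not enough time even to read it.

We use several known tools: iterative hard thresholding with an enlarged support (Blumensath and Davies, 2009; Jain *et al.*, 2014), maximal functions of quantiles (Strömberg, 1979), online gradient descent (Zinkevich, 2003), learners on dyadic intervals (Daniely *et al.*, 2015), sums of learners (Cutkosky, 2019), and interleaving to absorb delay (Weinberger and Ordentlich, 2002).

## 2 PRELIMINARIES

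For $x\in\mathbb R^n$, we write $\|x\|$ for the $L^1$ norm and $\|x\|_0$ for the number of nonzero coordinates. Coordinates are *ranked* by decreasing magnitude, with ties broken by index. The norm $\|x\|_{(\rho)}$ is the sum of the $\rho$ largest magnitudes (all of them if $\rho\ge n$), and $\sigma_\rho(x)\triangleq\|x\|-\|x\|_{(\rho)}$. We write $x_S$ for the restriction of $x$ to a set $S$, and $\bar S$ for the complement of $S$. Time counts arithmetic operations, comparisons and memory accesses.

In epoch $t=0,1,\dots$, the model has a MAP state $h_t\in[0,1]^n$.

**Definition 1.** A model is *$(\kappa,\Delta)$-local*, for integers $\kappa,\Delta\ge1$, if each $h_t$ is the fixed point of a given map $F_t:\mathbb R^n\to\mathbb R^n$ with the following properties.

- $\|F_t(x)-F_t(x')\|_2\le(1-1/\kappa)\|x-x'\|_2$ for all $x,x'$.
- Each coordinate of $F_t$ reads at most $\Delta$ listed variables, and can be evaluated in $\mathrm{poly}(\Delta)$ time.
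- Each variable is read by at most $\Delta$ coordinates.

The map $F_0$ is known in advance. The evidence in each later epoch consists of at most $k$ *edits*, each of which replaces one coordinate function.

Our main example is the hinge-loss Markov random field, or HL-MRF (Bach *et al.*, 2017). Its MAP state minimizes

$$E(y)=\sum_g w_g\max\{0,\varphi_g(y)\}^{q_g}+\frac{w_0}{2}\|y\|_2^2$$

over a box in $[0,1]^n$. Here $w_g\ge0$, $\varphi_g$ is affine and $q_g\in\{1,2\}$. We call the model *bounded* if $w_0$ is a positive constant and the weights, the variable coefficients, the arities and the number of potentials per variable are $O(1)$. An update adds, deletes or changes a potential, or changes one side of the box. Revealing a label shrinks a side to a point.

If all hinges are squared, then $E$ is $w_0$-strongly convex and has an $L$-Lipschitz gradient, with $L=O(1)$. The projected gradient step $F(y)=\mathrm{proj}(y-\nabla E(y)/L)$ contracts by the factor $1-w_0/L$. The model is therefore $(O(1),O(1))$-local, and an update makes $O(1)$ edits. The same argument applies to any smooth, strongly convex energy of bounded degree.

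## 3 OPTIMAL INFERENCE REGRET

All schedules start from a common, arbitrary assignment $y_{-1}\in[0,1]^n$.

**Definition 2.** An *$m$-schedule* is a sequence $z_t\in[0,1]^n$ with $z_{-1}=y_{-1}$ and $\|z_t-z_{t-1}\|_0\le m$ for all $t\ge0$. Its inference regret over $T$ epochs is

$$\mathfrak R_T(z)\triangleq\frac1{nT}\sum_{t=0}^{T-1}\|z_t-h_t\|.$$

Let $\mathrm{OPT}_T(m)$ be the least regret of any $m$-schedule.

The benchmark may write arbitrary values and use the future. It includes every policy of Pujara *et al.* for which activations and revealed labels together number at most $m$ per epoch.

**Theorem 1.** *Fix $1\le m\le n$ and $\varepsilon,\delta\in(0,1)$. There is a randomized online algorithm for $(\kappa,\Delta)$-local models that maintains an explicit assignment $y_t\in[0,1]^n$ with the following guarantees.*

1. *With probability at least $1-\delta$, simultaneously for all $T\ge1$,*
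$$\mathfrak R_T(y)\le(1+\varepsilon)\,\mathrm{OPT}_T(m)+\delta.$$
2. *After $n\cdot\mathrm{poly}(\Delta,\log 2n)$ preprocessing, epoch $t$ takes worst-case time*
$$(m+k)\cdot\mathrm{poly}\big(\kappa,\Delta,1/\varepsilon,\log(n(t+2)/\delta)\big).$$
3. *Every epoch changes $O(\varepsilon^{-11}m\log(2n/m))$ coordinates of $y_t$. The implied constant is absolute.*

*The evidence may depend on all earlier outputs.*

Section 4 contains the proof. Since $\delta$ may be any inverse polynomial, the guarantee remains multiplicative when the optimal regret is polynomially small. In the special case where the MAP state changes in only $m$ coordinates per epoch, $\mathrm{OPT}_T(m)=0$, and we obtain output-sensitive inference with no restriction on tree-width. In general, all $n$ coordinates may change in every epoch.

Unlike the heuristics of Pujara *et al.*, the algorithm does not set an activated variable to its conditional MAP value. Like the benchmark, it may choose a value that will remain useful for longer.

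### 3.1 HINGE-LOSS MODELS

**Corollary 1.** *For bounded HL-MRFs with at most $k$ updates per epoch, guarantees 1 and 3 hold with time $(m+k)\,\mathrm{poly}(1/\varepsilon,\log(n(t+2)/\delta))$ per epoch if all hinges are squared. With linear hinges, they hold with a further factor $\mathrm{poly}(1/\delta)$ in the time.*

**Proof** The first claim follows from Section 2. For the second, we smooth the hinges (Nesterov, 2005). Replace each linear hinge $\max\{0,u\}$ by $\max_{0\le g\le1}(gu-\lambda g^2/2)$. This lowers it by at most $\lambda/2$ and makes its derivative $(1/\lambda)$-Lipschitz. Let $E'$ be the new energy and $h'$ its minimizer. Strong convexity gives

$$w_0\|h-h'\|_2^2\le E(h')-E(h)+E'(h)-E'(h')=O(n\lambda).$$

For a suitable $\lambda=\Theta(\delta^2)$, we have $\|h-h'\|/n\le\delta/4$ and $\kappa=O(\delta^{-2})$. Apply Theorem 1 to $E'$ with $\delta/4$ in place of $\delta$. The regret for the original model is at most $(1+\varepsilon)(\mathrm{OPT}_T(m)+\delta/4)+\delta/2$. ■

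## 4 THE ACTIVATION ALGORITHM

The algorithm builds an *anchor* $b_t$, whose regret is within a constant factor of optimal. It corrects the anchor to a nearly optimal sequence $v_t$. Finally, it releases the changes in $v_t$ at a bounded rate to obtain $y_t$.

### 4.1 BACKGROUND: SPARSE PROBES

All access to the MAP state goes through one primitive, which has an accuracy parameter $\eta\in(0,1)$.

**Definition 3.** For $b\in[0,1]^n$ and an integer $\rho\ge1$, a *probe* at $(t,b,\rho)$ is a vector $\hat h\in[0,1]^n$ such that

$$\|\hat h-h_t\|_{(\rho)}\le\eta\,\big(\sigma_\rho(h_t-b)+\delta\big).\tag{1}$$

An *index* for $(t,b)$ stores, in balanced search trees, the map $F_t$, its dependency lists, the vector $b$, and the ranked coordinates of $F_t(b)-b$.

**Lemma 1.** *Given an index, a probe can be computed deterministically, as a sparse correction to $b$, in time $\rho\cdot\mathrm{poly}(\kappa,\Delta,1/\eta,\log(2n/\delta))$.*

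**Proof** We may assume $\rho\le n$. Put $\rho_1=\rho+\lceil49\kappa^2\rho/\eta^2\rceil$ and $\rho_2=(4\kappa^2+1)\rho_1$. Let $H$ keep the $\rho_2$ largest coordinates of a vector and zero the rest. Starting at $d=0$, iterate $d\leftarrow H(F_t(b+d)-b)$.

Let $u$ consist of the $\rho_1$ largest coordinates of $h_t-b$, and put $\nu=\|h_t-b-u\|_2$ and $\sigma=\sigma_\rho(h_t-b)$. The omitted magnitudes sum to at most $\sigma$, and each is at most $\sigma/(\rho_1-\rho)$. Hence $\nu\le\sigma/\sqrt{\rho_1-\rho}$.

For any $x$, let $S$ be the set kept by $H$, and let $U$ be the support of $u$. Then $H(x)-u=(x-u)_{S\cup U}-x_{U\setminus S}$. If $U\setminus S$ is nonempty, then $|S\setminus U|\ge\rho_2-\rho_1$. Each entry of $x$ on $U\setminus S$ is no larger in magnitude than any entry of $x-u$ on $S\setminus U$. Therefore

$$\|H(x)-u\|_2\le\Big(1+\frac1{2\kappa}\Big)\|x-u\|_2.$$

By contraction, $x=F_t(b+d)-b$ satisfies $\|x-u\|_2\le(1-1/\kappa)\|d-u\|_2+2\nu$. The next iterate $d'$ thus obeys

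$$\|d'-u\|_2\le\Big(1-\frac1{2\kappa}\Big)\|d-u\|_2+3\nu.$$

After $O(\kappa\log(2n/(\eta\delta)))$ iterations,

$$\|b+d-h_t\|_2\le7\kappa\nu+\eta\delta/\sqrt\rho\le\eta(\sigma+\delta)/\sqrt\rho.$$

Clip $b+d$ to $[0,1]^n$. Cauchy-Schwarz gives Equation 1.

The vector $F_t(b+d)-b$ differs from $F_t(b)-b$ in at most $\Delta\rho_2$ coordinates. Each iteration examines only these and the $(\Delta+1)\rho_2$ highest coordinates in the index. ■

### 4.2 TIME SCALES

Let $p\ge4$ be a power of two, eventually of order $1/\varepsilon$. Set

$$J=\lceil\log_2(2n/m)\rceil,\quad\gamma=p^{-3},\quad N=p^6,\quad\eta=\frac1{48p^4(J+1)},$$

$$K=81m,\qquad K_1=3p^8K,\qquad K_2=3p^{10}K.$$

A *block* of level $j\in\{0,\dots,J\}$ is a set of $2^j$ consecutive integers starting at a multiple of $2^j$. For $j<J$, its *parent* $B^+$ is the block of level $j+1$ that contains it. Its *window* $W(B)$ is $B$ shifted back by $3|B|$ epochs, except that $W(B)=B$ when $|B|=1$. A sequence $x_t$ is *$C$-slow* if $\|x_s-x_t\|_0\le C|B|$ whenever $s$ and $t$ lie in a common block $B$.

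A *rough $\alpha$-quantile* of a list is a number $q$ such that at least an $\alpha$ fraction of the entries are $\ge q$, and at most a $3\alpha$ fraction are $>q$. Sections 4.3–4.5 hold deterministically for any choice of the rough quantiles and approximate averages that they request. Section 4.6 supplies these by sampling.

Fix $T$ and an $m$-schedule $z$. For $t<0$, put $h_t=z_t=y_{-1}$. For the analysis only, put $h_t=z_t=z_{T-1}$ for $t\ge T$, and let the algorithm continue. This does not affect its first $T$ outputs. Probes at all these added epochs return $h_t$ exactly. Thus Equation 1 holds with $\delta_t\triangleq\delta\,\mathbf 1[0\le t<T]$ in place of $\delta$. Define

$$\omega_t\triangleq\|h_t-z_t\|+\delta_t,\qquad\Omega\triangleq\sum_t\omega_t.$$

Sums over $t$ range over all integers and have finitely many nonzero terms. In Sections 4.3–4.5, $O(\cdot)$ hides only absolute constants.

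### 4.3 ANCHORS

Each block $B$ receives a vector $b^B$, computed from that of its parent. At level $J$, we use $y_{-1}$ in place of $b^{B^+}$.

1. For $s\in W(B)$, let $\hat h^B_s$ be the probe at $(s,b^{B^+},48m|B|)$.
2. Let $q^B(i)$ be a rough $1/4$-quantile of $(\hat h_s^B(i))_{s\in W(B)}$.
3. Let $S^B$ contain the $\min\{n,40m|B|\}$ highest-ranked coordinates of $q^B-b^{B^+}$. Set $b^B=q^B$ on $S^B$, and $b^B=b^{B^+}$ elsewhere.

The anchor is $b_t\triangleq b^{\{t\}}$. For $t\in B$, we have $\|b_t-b^B\|_0\le40m|B|$. Hence $b$ is $80m$-slow, and $z-b$ is $K$-slow.

**Lemma 2.** $\sum_t\|b_t-z_t\|\le400\,\Omega$.

**Proof** Let $M_t(i)$ be the largest $\theta$ such that, for some block $B\ni t$, at least one eighth of the epochs $s\in W(B)$ have $|h_s(i)-z_s(i)|\ge\theta$. We first show that

$$\sum_t\|M_t\|\le64\,\Omega.\tag{2}$$

Fix $i$ and $\theta>0$, and let $\mathcal E=\{s:|h_s(i)-z_s(i)|>\theta\}$. Every $t$ with $M_t(i)>\theta$ lies in an interval in which $\mathcal E$ has density at least $1/32$, namely the hull of some $W(B)\cup B$. A minimal subfamily of these intervals with the same union covers each point at most twice. The union therefore has at most $64|\mathcal E|$ points. Integrating over $\theta$ and summing over $i$ gives Equation 2.

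Now fix $t$, and let $B_0\subset\dots\subset B_J$ be the blocks containing it. Abbreviate their objects as $b^j,q^j,S^j$, with $b^{J+1}=y_{-1}$. Let $Y_j$ be the set of coordinates of $z$ that are not constant on the hull of $W(B_j)\cup B_j$, and let $Y_{J+1}$ contain all coordinates. These sets are nested, $Y_0=\emptyset$, and $|Y_{j+1}|\le8m2^j$. Let $e^j$ equal $|b^j-z_t|$ outside $Y_j$, and zero on $Y_j$. We must bound $\|e^0\|$.

Let $\xi^j$ be eight times the average of $|\hat h^{B_j}_s-h_s|$ over $W(B_j)$. Consider $i\notin Y_j$. At least a quarter of the probe values are as far from $z_t(i)$ as $q^j(i)$ is. At most an eighth have error above $\xi^j(i)$. Hence

$$|q^j(i)-z_t(i)|\le M_t(i)+\xi^j(i).\tag{3}$$

Let $\tau_j$ be the least magnitude of $q^j-b^{j+1}$ on $S^j$, or zero if $S^j$ contains all coordinates. Define the nonnegative vectors

$$G=M_t+\sum_j\xi^j_{S^j\cup Y_{j+1}},\qquad\Psi=\sum_j\tau_j\mathbf 1_{Y_{j+1}}.$$

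Downward induction from $e^{J+1}=0$ shows that $e^j\le G+\Psi$. Indeed, for $i\notin Y_j$ there are three cases.

- If $i\in S^j$, Equation 3 applies directly.
- If $i\in Y_{j+1}\setminus S^j$, then $b^j(i)$ is within $\tau_j$ of $q^j(i)$, and Equation 3 applies again.
- Otherwise, $e^j(i)=e^{j+1}(i)$.

For $i\in S^j\setminus Y_{j+1}$, it follows that

$$\tau_j\le|q^j(i)-z_t(i)|+e^{j+1}(i)\le2G(i)+\Psi(i).$$

When $\tau_j>0$, there are at least $32m2^j$ such coordinates. So, for each $\theta>0$,

$$\sum_{j:\tau_j>\theta}32m2^j\le2\,\big|\{i:2G(i)+\Psi(i)>\theta\}\big|.$$

Integration gives $\|\Psi\|\le\sum_j8m2^j\tau_j\le\frac12\|2G+\Psi\|$. Thus $\|\Psi\|\le2\|G\|$, and $\|e^j\|\le3\|G\|$ for all $j$.

It remains to bound the probe errors. Put $\rho=48m2^j$, so that $|S^j\cup Y_{j+1}|\le\rho$. For $s\in W(B_j)$, removing the coordinates in $Y_{j+1}$ shows that

$$\sigma_\rho(h_s-b^{j+1})\le\|h_s-z_s\|+\|e^{j+1}\|.$$

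Let $\bar\omega_j$ be the average of $\omega_s$ over $W(B_j)$. Equation 1 yields

$$\|G\|\le\|M_t\|+8\eta\sum_j\big(\bar\omega_j+3\|G\|\big).$$

Since $24\eta(J+1)\le1/2$, we get $\|G\|\le2\|M_t\|+16\eta\sum_j\bar\omega_j$. For each $j$, the averages $\bar\omega_j$ sum over $t$ to $\Omega$. With Equation 2, the total error is at most $3(128+1)\Omega$. ■

### 4.4 CORRECTIONS

Subtract the anchor from the target and from the benchmark:

$$d_t\triangleq h_t-b_t,\qquad a_t\triangleq z_t-b_t,\qquad\lambda_t\triangleq\|d_t\|+\|a_t\|+\delta_t.$$

By Lemma 2, $\Lambda\triangleq\sum_t\lambda_t=O(\Omega)$. An additive loss of $O(\Lambda/p)$ is therefore affordable.

Let $b_t+\hat d^j_t$ be the probe at $(t,b_t,p^4K2^j)$, and let $b_t+\hat d^*_t$ be the probe at $(t,b_t,K_1)$. Each has error at most $\eta\lambda_t$ in its own norm. Let $U_t$ contain the $\min\{n,K_1\}$ highest-ranked coordinates of $\hat d_t^*$.

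**Radii.** Let $\beta^j_t$ equal $|\hat d^j_t|$ on the coordinates whose rank in $\hat d_t^j$ lies in $(pK2^j,\,p^3K2^j]$, and zero elsewhere. For each block $A$ of size $2^j\ge N$, let $R^A(i)$ be a rough $(1/p)$-quantile of $(\beta^j_s(i))_{s\in W(A)}$. Below, $A$ always denotes a block of size at least $N$.

**Learners.** Split $A$ into $N$ equal *rounds*. During round $l$, the block contributes a vector $c^A_l$ with $|c^A_l|\le R^A$. Let $c_t$ be the sum of the contributions at epoch $t$, and let $R_t=\sum_{A\ni t}R^A$. For a vector $x$, define

$$g_t[x](i)=\mathrm{clip}_{[-1,1]}\Big(\frac{c_t(i)-x(i)}{\gamma R_t(i)}\Big)$$

if $i\notin U_t$ and $R_t(i)>0$, and $g_t[x](i)=0$ otherwise. On the support of $R^A$, let $\hat g^A_l(i)\in[-1,1]$ be within $\gamma$ of the average of $g_s[\hat d^j_s](i)$ over round $l$. Set $c_1^A=c_2^A=0$, and

$$c^A_{l+2}(i)=\mathrm{clip}_{[-R^A(i),R^A(i)]}\big(c^A_l(i)-\gamma R^A(i)\,\hat g^A_l(i)\big).$$

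The gap of one round leaves time to compute this update.

**Output.** Set $v_t=b_t+\hat d^*_t$ on $U_t$, and $v_t=b_t+c_t$ elsewhere.

We first bound the radii. The definition of a rough quantile gives

$$\|R^A\|_0\le p^4K|A|,\qquad |A|\,\|R^A\|\le p\sum_{s\in W(A)}\|\beta^j_s\|.\tag{4}$$

Also, $\|\beta_t^j\|\le\|d_t\|_{(p^3K2^j)}-\|d_t\|_{(pK2^j)}+2\eta\lambda_t$. Each rank lies in at most $2\log_2p\le p$ of the rank intervals. Hence $\sum_j\|\beta^j_t\|\le2p\lambda_t$, and

$$\sum_t\|R_t\|=\sum_A|A|\,\|R^A\|\le2p^2\Lambda.\tag{5}$$

Call a sequence $\tilde a_t=\sum_{A\ni t}u^A$ *admissible* if $|u^A|\le R^A$ for every $A$. The learners compete with all admissible sequences, and one such sequence is almost as good as $a$.

**Lemma 3.** *For every admissible $\tilde a$,*

$$\sum_t\|(c_t-d_t)_{\bar U_t}\|\le\sum_t\|(\tilde a_t-d_t)_{\bar U_t}\|+O(\Lambda/p).$$

**Proof** If $g=\mathrm{clip}_{[-1,1]}(x/r)$ with $r>0$, then $|x|\le gx+r$, and $gx'\le|x'|$ for all $x'$. Where $R_t(i)=0$, both $c_t(i)$ and $\tilde a_t(i)$ vanish. The difference of the two losses at epoch $t$ is therefore at most

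$$\langle g_t[d_t],\,c_t-\tilde a_t\rangle+\gamma\|R_t\|.$$

The inner product splits over the blocks $A\ni t$. Fix such a block, of level $j$, and note that $|c^A_l-u^A|\le2R^A\le2R_t$.

Replacing $g_t[d_t]$ by $g_t[\hat d^j_t]$ changes this block's term by at most $2\eta\lambda_t/\gamma$ per epoch, by Equations 1 and 4. Replacing the round averages by $\hat g^A_l$ changes its total by at most $2\gamma|A|\|R^A\|$.

What remains is $(|A|/N)\sum_l\langle\hat g^A_l,c^A_l-u^A\rangle$. For one coordinate, with radius $R>0$, the update satisfies

$$\hat g_l(c_l-u)\le\frac{(c_l-u)^2-(c_{l+2}-u)^2}{2\gamma R}+\frac{\gamma R}2.$$

The sum over $l\le N$ is at most $R/\gamma+N\gamma R/2\le2N\gamma R$. So the remaining term is at most $2\gamma|A|\|R^A\|$.

The total difference is at most $5\gamma\sum_t\|R_t\|+2\eta(J+1)\Lambda/\gamma$. By Equation 5, this is $O(\Lambda/p)$. ■

The radii use only the past, whereas the benchmark can prepare a variable for future evidence. The next proof charges this advantage to the loss that the benchmark suffers while it waits.

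**Lemma 4.** *Some admissible $\tilde a$ satisfies*

$$\sum_t\|(\tilde a_t-d_t)_{\bar U_t}\|\le\sum_t\|a_t-d_t\|+O(\Lambda/p).$$

**Proof** For a threshold $\theta>0$, define the sets of signed coordinates

$$X_t=\{(i,\pm):\pm d_t(i)>\theta\},\qquad Z_t=\{(i,\pm):\pm a_t(i)>\theta\}.$$

The integrals over $\theta$ of $|X_t|$, $|Z_t|$ and $|X_t\triangle Z_t|$ are $\|d_t\|$, $\|a_t\|$ and $\|a_t-d_t\|$. We will replace $Z_t$ by a set $\tilde Z_t$ at each threshold.

*Probe errors.* Suppose $\|\hat d-d_t\|_{(\rho)}\le\eta\lambda_t$, and let $V$ contain the $\rho$ highest-ranked coordinates of $\hat d$. Define

$$\mu(\theta)=\big|\{(i,\pm)\in X_t: i\notin V\text{ or }|\hat d(i)|\le\theta\}\big|-(|X_t|-\rho)^+.$$

This function is nonnegative, and

$$\int_0^\infty\mu\,d\theta=\|d_t\|_{(\rho)}-\sum_{i\in V}\min\{|d_t(i)|,|\hat d(i)|\}\le2\eta\lambda_t.\tag{6}$$

Write $\mu^*_t$ for this function with $(\hat d,\rho)=(\hat d^*_t,K_1)$, and $\mu^j_t$ for it with $(\hat d^j_t,p^3K2^j)$.

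*Choosing a time scale.* Fix $\theta$. Call a block $B$ *stable* if $|Z_{\min B}|\ge pK|B|$. No block of level $J$ is stable. A maximal stable block therefore has a parent, which is not stable. Since $a$ is $K$-slow, every epoch $t$ of a maximal stable block $B$ has

$$pK|B|/2\le|Z_t|\le3pK|B|.\tag{7}$$

Call a maximal stable block *long* if $|B|\ge pN$. Long blocks are disjoint.

If $t$ lies in no long block, then $|Z_t|\le3p^2NK=K_1$. Put $\tilde Z_t=\emptyset$. The number of elements of $X_t$ with coordinate outside $U_t$ is at most

$$(|X_t|-K_1)^++\mu_t^*\le|X_t\triangle Z_t|+\mu_t^*.\tag{8}$$

*Long blocks.* Split a long block $B$ into consecutive blocks $A_1,\dots,A_p$ of size $2^j=|B|/p$, and put $Z=Z_{\min B}$. Let

$$X'_t=\{(i,\pm)\in X_t:\beta^j_t(i)>\theta\}.$$

We claim that

$$|Z\cap(X_t\setminus X'_t)|\le3|X_t|/p+K|B|+\mu^j_t.\tag{9}$$

If $|X_t|>p^2K|B|$, then the first term already bounds $|Z|$, by Equation 7. Otherwise, each element of $X_t\setminus X'_t$ either has rank at most $K|B|$ in $\hat d^j_t$, or is counted by $\mu^j_t$.

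For an element $(i,\pm)\in Z$, let $f_l$ be the fraction of epochs $t\in A_l$ in which it belongs to $X'_t$. *Keep* the element in $A_l$ if $f_l>1/2$ and $R^{A_l}(i)>\theta$. For $t\in A_l$, let $\tilde Z_t$ be the set of kept elements.

If $l>3$ and $f_{l-3}>3/p$, then $R^{A_l}(i)>\theta$, because $W(A_l)=A_{l-3}$. Using $\mathbf 1[f\le3/p]\le(1-2f)^++6/p$, we obtain

$$\sum_{l\text{ kept}}(2f_l-1)\ge\sum_l(2f_l-1)^+-3-\sum_l\mathbf 1[f_l\le3/p]\ge\sum_l(2f_l-1)-9.\tag{10}$$

Define $\mathrm{gain}(P,X)=|P\cap X|-|P\setminus X|=|X|-|P\triangle X|$. It is nondecreasing in $X$. Multiplying Equation 10 by $|B|/p$ and summing over $Z$ gives

$$\sum_{t\in B}\mathrm{gain}(\tilde Z_t,X_t)\ge\sum_{t\in B}\big(\mathrm{gain}(Z,X'_t)-9|Z|/p\big).$$

Since $|Z\triangle Z_t|\le2K|B|$, we also have

$$\mathrm{gain}(Z,X'_t)\ge\mathrm{gain}(Z_t,X_t)-2K|B|-2|Z\cap(X_t\setminus X'_t)|.$$

Equations 7 and 9 now yield

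$$\sum_{t\in B}|\tilde Z_t\triangle X_t|\le\sum_{t\in B}\Big(|Z_t\triangle X_t|+O\Big(\frac{|X_t|+|Z_t|}p\Big)+2\mu^j_t\Big).\tag{11}$$

*Integration.* Let $u^A(i)$ be the measure of the thresholds at which $(i,+)$ is kept in $A$, minus the measure of those at which $(i,-)$ is. Keeping either requires $\theta<R^A(i)$, so the resulting $\tilde a$ is admissible. By the triangle inequality, $|\tilde a_t(i)-d_t(i)|$ is at most the integral of the number of elements of $\tilde Z_t\triangle X_t$ with coordinate $i$. Now integrate Equations 8 and 11. By Equation 6, the $\mu$ terms contribute $O(\eta(J+1)\Lambda)=O(\Lambda/p)$. ■

The error of $v_t$ on $U_t$ is at most $\eta\lambda_t$. Lemmas 2–4 therefore give

$$\sum_t\|v_t-h_t\|\le\sum_t\|z_t-h_t\|+O(\Omega/p).\tag{12}$$

Moreover, both $v$ and $v-z$ are $K_2$-slow. To see this, take two epochs in a block $B$. Learners with $|A|\ge N|B|$ contribute the same vector at both. By Equation 4, the other learners affect at most $2p^4KN|B|$ coordinates. The two sets $U_t$ affect at most $2K_1$, and $b$ and $z$ together affect at most $K|B|$.

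### 4.5 MEETING THE BUDGET

The sequence $v$ changes in bursts, which we now spread out. Put $D=8pK_2$. Split the nonzero entries of $v_t-v_{t-1}$, in rank order, into batches of size $D$ (the last may be smaller), numbered from zero. At epoch $t+l$, add batch $l$ to an accumulator that starts at $y_{-1}$. The output $y_t$ is the accumulator clipped to $[0,1]^n$.

**Lemma 5.** *The sequence $y$ is a $D(J+1)$-schedule, and*

$$\sum_t\|y_t-h_t\|\le\sum_t\|v_t-h_t\|+\frac{64}p\sum_t\|v_t-z_t\|.$$

**Proof** Let $j(t)$ be the largest $j\le J$ such that $2^j$ divides $t$. Then $\|v_t-v_{t-1}\|_0\le2K_22^{j(t)}$. This follows from slowness if $j(t)<J$, and is trivial otherwise. Epoch $t$ thus creates at most $2^{j(t)}$ batches. Epochs with the same value of $j(t)$ are at least $2^{j(t)}$ apart. So at most $J+1$ batches are released in any epoch.

Clipping cannot increase the error, so it suffices to bound the cost of the delays. Fix $\theta>0$. Let $P_t$ count the entries of $v_t-v_{t-1}$ with magnitude above $\theta$, and let $C_t$ count those of $v_t-z_t$ with magnitude above $\theta/2$. The entry of rank $r$ waits $\lfloor(r-1)/D\rfloor$ epochs. The delays therefore cost at most

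$$\int_0^\infty\sum_{t:P_t>D}\frac{P_t^2}{2D}\,d\theta.\tag{13}$$

If $P_t>D$, choose a power of two $L_t$ with $8K_2L_t\le P_t<16K_2L_t$. Then $1\le L_t\le2^{j(t)}$, so $[t-L_t,t)$ and $[t,t+L_t)$ are both blocks. Since $P_t\le C_{t-1}+C_t+m$, one of $C_{t-1}$ and $C_t$ is at least $3K_2L_t$. By slowness, one of the two blocks is *heavy*, meaning that $C_s\ge2K_2|B|$ for every epoch $s$ of that block $B$.

Each block is chosen by at most two values of $t$. Hence

$$\sum_{t:P_t>D}P_t^2\le512K_2^2\sum_{B\text{ heavy}}|B|^2=512K_2^2\sum_s\sum_{\text{heavy }B\ni s}|B|\le512K_2\sum_sC_s.$$

The last step sums a geometric series. Substitute this bound into Equation 13, and use $\int C_s\,d\theta=2\|v_s-z_s\|$. ■

### 4.6 RUNNING TIME

**Proof of Theorem 1** Equation 12 implies $\sum_t\|v_t-z_t\|=O(\Omega)$. With Lemma 5, it gives

$$\sum_{t<T}\|y_t-h_t\|\le(1+O(1/p))\sum_{t<T}\|z_t-h_t\|+O(\delta T/p).$$

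Choose $p=\Theta(1/\varepsilon)$ sufficiently large. The algorithm does not depend on $T$ or $z$, so the regret bound holds for all of them, provided that every quantile and average is valid. The budget is $D(J+1)=O(p^{11}m\log(2n/m))$. It remains to implement the algorithm. Here $\tilde O$ hides the polynomial factor in guarantee 2.

*Jobs.* For a block $[t,t+L)$ with $L>1$, one job computes its anchor and, if $L\ge N$, another computes its radii. Both run during $[t-2L,t-L)$. By then the window has ended and the parent's anchor is finished. The vector $c^A_{l+2}$ is computed by a job that runs during round $l+1$. The anchor $b_t$ and the correction on $U_t$ are computed within epoch $t$. Blocks with negative windows have anchor $y_{-1}$ and radius zero, and need no jobs.

*Sampling.* A job that starts at epoch $t$ draws

$$Q=\big\lceil2\gamma^{-2}\ln\big(6n(J+1)(t+2)^2/\delta\big)\big\rceil$$

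independent uniform epochs from its window or round, and probes only those. For a rough $\alpha$-quantile, it returns the $\lceil2\alpha Q\rceil$-th largest sampled value. For an average, it returns the sample mean.

The lists being sampled are determined before the job starts, even if the evidence is adaptive. The Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $Q$ independent samples has uniform error above $\zeta$ with probability at most $2e^{-2Q\zeta^2}$. Error at most $\zeta=\gamma/2$ makes all our quantiles and averages valid. At most $3(J+1)$ sampling jobs start in an epoch. A union bound over coordinates, jobs and epochs gives failure probability at most $\delta$.

The support bound in Equation 4 also holds for the sampled quantiles, whatever the sample. The budget and time bounds thus hold even if sampling fails.

*Indexes.* We keep the indexes in persistent balanced trees (Driscoll *et al.*, 1989). An edit, or a change to one coordinate of $b$, creates a new index in $\mathrm{poly}(\Delta,\log 2n)$ time and leaves the old one intact. Preprocessing builds the index for $(0,y_{-1})$, which also serves all blocks with negative windows. We maintain the index for $(t,y_{-1})$ in every epoch, for use at level $J$.

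Each anchor job leaves an index for $(\min W(B),b^B)$. It obtains this index, and those needed for its probes, from its parent's index. This takes $O(|B|)$ epochs of edits and $O(m|B|)$ coordinate changes. In particular, an index for $(s,b_s)$ is available from epoch $s$ onward, which is all that the other probes need.

*Work.* By Lemma 1, a level-$j$ job costs $\tilde O((m+k)2^j)$. Its quantiles need to be computed only on the union of the supports of its sparse probe corrections, and its averages only on the support of $R^A$. A value $c_s(i)$ or $R_s(i)$ takes $O(J)$ dictionary lookups. Each job has at least $2^j/N$ epochs in which to run, and $O(J)$ jobs run at once. Spreading their work evenly costs $\tilde O(m+k)$ per epoch.

*Batches.* The vector $v_t-y_{-1}$ is a sum of sparse pieces, each constant on an interval. They are $b^B-b^{B^+}$ on $B$, the vector $c^A_l$ on its round, and the correction on $U_t$ at epoch $t$. For each epoch $t$, we accumulate $v_t-v_{t-1}$ in a dictionary that is also ordered by magnitude. The job that computes a piece for $[t_1,t_2)$ adds it to the dictionary for $t_1$ and subtracts it from the one for $t_2$. Each dictionary is complete when its epoch's output is due, and a batch is extracted in $O(D\log 2n)$ time. ■

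## 5 LOWER BOUNDS

We now show that the logarithmic overhead in the budget, and the gap between squared and linear hinges, are both inherent. Call an algorithm *$(c,\delta)$-competitive* if, for every fixed stream and every $T$, it achieves $\mathfrak R_T(y)\le c\,\mathrm{OPT}_T(m)+\delta$ with probability at least $3/4$.

### 5.1 THE NUMBER OF ACTIVATIONS

**Proposition 1.** *Fix $c\ge1$. If $n/m$ is sufficiently large and $\delta\le1/(64n)$, every $(c,\delta)$-competitive algorithm needs a budget of at least a positive constant times $m\log(n/m)$. This holds even for independent variables and unlimited computation.*

**Proof** Put $r=16\lceil c\rceil+1$. Let $P$ be the largest integer such that $L=\sum_{l=1}^Pr^l\le n/m$, and put $T=2L$. All targets and all initial values are $1/2$.

In each of the first $L$ epochs, $m$ new variables begin a sequence of $P$ phases. Phase $l$ lasts $r^l$ epochs. At its start, the target moves by $\pm r^{-l}$, with an independent fair sign. A target $\theta$ is realized by the energy $\frac12\max\{0,2\theta-y\}^2+\frac12y^2$.

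There are $I=mLP$ phases in all. An $m$-schedule writes each variable's final value when its first phase begins. Its total error is at most $I/(r-1)$.

Call a phase of length $r^l$ a *surprise* if the algorithm's value just before it is at least $r^{-l}$ from the new target. Each phase is a surprise with probability at least $1/2$. By Markov's inequality, there are at least $I/4$ surprises with probability at least $1/3$. Each surprise either contains a revision of its variable or costs at least $1$.

A budget of $mP/16$ permits only $I/8$ revisions. With probability at least $1/3$, the total error is then at least $I/8$, which exceeds $cI/(r-1)+\delta nT$. ■

### 5.2 LINEAR HINGES

The *Orthogonal Vectors hypothesis* concerns two sets of $M$ vectors in $\{0,1\}^\ell$, with $\ell=\lceil\log^2M\rceil$. It states that no randomized algorithm decides whether some pair, one from each set, is orthogonal in time $O(M^{2-\alpha})$ for any $\alpha>0$ (see Williams, 2005). We assume it for the machine model in which the inference algorithm runs. The reduction is in the style of Abboud and Vassilevska Williams (2014).

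**Theorem 2.** *Assume the Orthogonal Vectors hypothesis, and fix $c\ge1$. No algorithm for bounded, pairwise HL-MRFs with linear hinges is $(c,\delta)$-competitive for every given $m$ and $\delta$, and completes its preprocessing and first $n$ epochs in time $n\,\delta^{-1/5}\,\mathrm{poly}(m,k,\log(n/\delta))$.*

**Proof** Let $\mathcal A$ and $\mathcal B$ be the two sets. We build a directed graph of bounded degree, with $n=O(M\ell)$ nodes. Each $b\in\mathcal B$ has a path $b_1\to\dots\to b_\ell$. Each position $i$ has a balanced binary tree, directed toward its root, with one leaf per $b$. If the $i$-th bit of $b$ is $1$, there is an edge from $b_i$ to its leaf in tree $i$.

There is one variable in $[0,1]$ per node, with $w_0=1$ and $y_{-1}=0$. The potentials are:

- $\max\{0,y(u)-y(v)\}$ for each edge $u\to v$;
- $\frac1M\max\{0,1-y(b_1)\}$ for each $b\in\mathcal B$;
- $\max\{0,y(\mathrm{root}_i)\}$ for each position $i$ at which the current vector $a\in\mathcal A$ has a $1$.

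Each epoch presents the next $a$, so $k\le\ell$. The node $b_1$ reaches a penalized root exactly when $b$ is not orthogonal to $a$.

Let $C$ be the set of nodes reachable from the nodes $b_1$ of orthogonal vectors. We claim that the MAP state vanishes outside $C$. Given $y$, set it to zero outside $C$. Edges that start in $C$ also end there, so their terms do not change. All other edge terms and all root terms become zero; let $S$ be their former total. Each non-orthogonal $b$ has a path to a penalized root, and this path avoids $C$. Summing along it gives $y(b_1)\le S$. The terms of weight $1/M$ therefore increase by at most $S$ in total. The energy does not increase, and uniqueness of the minimizer proves the claim.

Thus $h_t=0$ when no vector is orthogonal to $a$. Suppose exactly one is. Then $|C|\le m$, for a fixed $m=O(\ell\log M)$. The point $\mathbf 1_C/(M|C|)$ has energy $E(0)-1/(2M^2|C|)$, whereas $E(y)\ge E(0)-\|y\|/M$ for all feasible $y$. Hence $\|h_t\|\ge1/(2M|C|)\ge1/(2n^2)$.

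Suppose the first $a$ that has an orthogonal partner has exactly one. Through that epoch, $h$ is itself an $m$-schedule, so the optimal regret is zero. Take $\delta=1/(5n^4)$. With probability at least $3/4$, the algorithm's total error through that epoch is at most $1/(5n^2)$. That epoch is then the first with $\|y_t\|>1/(4n^2)$. We maintain this norm from the algorithm's revisions, stop when it first crosses the threshold, and check the current $a$ directly in $O(M\ell)$ time.

To arrange a unique partner, retain each vector of $\mathcal B$ with probability $2^{-s}$. If the first relevant $a$ has $r$ partners and $2r\le2^s<4r$, exactly one survives with probability at least $1/8$. Try all $O(\log M)$ values of $s$, each a constant number of times. This decides the instance in time $M^{9/5}\,\mathrm{polylog}\,M$, contradicting the hypothesis. ■

The smoothing in Corollary 1 has $\kappa=O(\delta^{-2})$. Under the same hypothesis, the dependence on $\kappa$ in Theorem 1 therefore cannot be improved to $\kappa^{1/10}$.

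## 6 CONCLUSION

For well-conditioned models of bounded degree, one online algorithm nearly matches the inference regret of the best activation schedule on every evidence stream. Its worst-case running time is nearly linear in that schedule's budget and the size of the evidence. Its number of activations is optimal for fixed $\varepsilon$, and a polynomial dependence on the conditioning is necessary under a standard hypothesis.

These results are asymptotic. The powers of $1/\varepsilon$ and $\kappa$ are large, and we make no claim that the algorithm is practical as stated. The best exponents remain open. It is also open whether the guarantee extends to hard constraints that couple variables, or to graphs with hubs when an activation is charged by degree.
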